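# More Data Never Hurts, for the Price of the Largest Label: Monotone Learning with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an unbounded loss, a label too rare to appear in the sample can turn an apparent improvement into a step backwards. We propose TARE (**T**runcation, **A**ggregation and **RE**serve), a wrapper that nevertheless makes the expected risk of any regression learner nonincreasing in the sample size. For the loss $|a-y|^p$ with $p>1$, it assumes only $\mathbb E|Y|^p<\infty$ and adds $O(\mathbb E\max_{i\le n}|Y_i|^p/n)$ to the learner's risk. This overhead is optimal for every law of $|Y|$. For the squared loss we obtain a deterministic, universally consistent, monotone regression rule. For the log loss the overhead is $O(1/n)$.

We also locate the limit of such results. Among convex regression losses with a mild regularity property, a consistent monotone learner exists exactly when bounded changes of the prediction have a negligible relative effect on the loss of extreme labels. Quantile, Huber and Poisson losses admit such a learner, while the LINEX loss and the Gamma deviance do not.

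## 1 Introduction

In supervised learning, (i) a learner receives $n$ independent examples from an unknown distribution; (ii) it returns a predictor; and (iii) it is charged the predictor's loss on a fresh example. The expected charge, as a function of $n$, is its *learning curve*. A learner is *monotone* if this curve never goes up.

Standard learners need not be monotone. Empirical risk minimization already fails for linear prediction under the squared, absolute and hinge losses (Loog et al., 2019). For the zero–one loss there is a remedy. Devroye et al. (1996, Problem 6.16) conjectured that no universally consistent classifier is monotone, Pestov (2022) constructed one, and Bousquet et al. (2022) showed that any classifier can be made monotone at a small cost.

Regression and probabilistic prediction, however, are scored by unbounded losses. Viering and Loog (2023, Section 7.5 of the arXiv version) ask whether monotone learners exist for other losses, "unbounded ones in particular". Mhammedi (2021, Section 5) asks whether boundedness can be removed from his guarantee. We study the following question.

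> *Can every learner be made monotone under an unbounded loss, with no knowledge of the scale or tails of the labels, and at what price?*

A learner that ignores its data is monotone, so the difficulty is to keep learning. The wrapper of Bousquet et al. changes predictor only after a validation test, and it relies on a distribution-free bound on the damage done by a wrong test. No such bound is available here. A label of probability far below $1/n$ is rarely in the sample, yet it can decide which of two predictors is better (Bahadur and Savage, 1956).

We fix three conventions. First, curves start at $n=1$ and must be finite, so a learner cannot hide behind an infinite risk. Second, monotonicity refers to the expected risk; the high-probability version is impossible (Proposition 6). Third, the output need not lie in the base learner's hypothesis class; for least squares this freedom is necessary (Corollary 5).

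**Contributions and relation to earlier work.** We answer the question positively for the squared and log losses, and characterize when the answer is negative.

> **Theorem (informal version of Theorems 1, 2 and 4).** For the loss $|a-y|^p$ with $p>1$, the price of monotonicity is $\Theta(\mathbb E\max_{i\le n}|Y_i|^p/n)$, whatever the law of $|Y|$. For a regular convex loss $\phi(a-y)$, a consistent monotone learner exists if and only if $\phi(t+1)/\phi(t)\to1$ as $|t|\to\infty$.

Earlier results form two groups. The first is distribution-free but needs a bounded loss. It contains the classification results above and the high-probability guarantee of Mhammedi (2021). The second allows unbounded losses but needs a model or a limit. Nakkiran et al. (2021) treat optimally tuned ridge regression with isotropic Gaussian data. Sellke and Yin (2025) treat maximum likelihood in well-specified Gaussian and Gamma families. Patil et al. (2022) make the limiting risk monotone in a proportional asymptotic regime. To our knowledge, no exact, distribution-free wrapper was known for an unbounded loss.

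*Table 1: Monotonicity guarantees. The last column is the risk added to that of the base learner.*

| | Loss | Distributions | Monotonicity | Overhead |
|---|---|---|---|---|
| Pestov (2022) | zero–one | all | in expectation | one specific rule |
| Bousquet et al. (2022) | zero–one | all | in expectation | $O(\sqrt{\log n/n})$ |
| Mhammedi (2021) | bounded | all | high probability | depends on the learner |
| Sellke and Yin (2025) | log | Gaussian, Gamma | in expectation | one specific rule |
| This paper | $\lvert a-y\rvert^p$, $p>1$ | finite $p$-th moment | in expectation | $\Theta(\mathbb E\max_i\lvert Y_i\rvert^p/n)$ |
| This paper | log | finite risk of a reference density | in expectation | $O(1/n)$ |

### 1.1 Key idea and technical contributions: two maxima, one reserve

Following Bousquet et al. (2022), we compare an incumbent with a challenger on geometrically growing prefixes. We also degrade the output on purpose, so that reducing the degradation can pay for later mistakes. Two new steps make this work without a bound on the loss.

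The first step removes the tail from the comparison. Beyond a threshold, we replace the loss by an upper bound that does not depend on the prediction. One held-out example gives an unbiased, nonnegative estimate of the amount added, and the learner injects noise that costs this amount. Its true expected risk is then the modified one. Unseen labels can no longer favour either predictor.

The second step chooses the threshold and the reserve together. The threshold is the *second* largest label magnitude, and the reserve is the *largest* $p$-th power divided by $n$. The expected decrease of the reserve over a phase is at least a constant multiple of the expected cost of a comparison at that threshold. No tail assumption or scale parameter is needed.

The other tools are known. Comparisons use the progressive mixture rule (Barron, 1987; Yang, 2000; Catoni, 2004; Juditsky et al., 2008), and the link between the two maxima is a classical recurrence for order statistics (David and Nagaraja, 2003). For general losses we shift weight away from a baseline on a geometric schedule, so that gains over the baseline pay for the next phase. That accounting appears in Bousquet et al. (2022) and in baseline-protected online learning (Even-Dar et al., 2008; Hu et al., 2026). Our impossibility results combine Bahadur–Savage contamination with a gliding-hump argument.

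*Organization.* Section 2 gives the setting, Section 3 the results, and Section 4 the proofs for power losses. Section 5 discusses limitations. The appendices contain the remaining proofs.

## 2 Setting and objectives

**Risks.** The examples $Z_i=(X_i,Y_i)$ and a test example $Z=(X,Y)$ are independent with law $P$ on $\mathcal X\times\mathcal Y$. A loss is a map $\ell:\mathbb R^d\times\mathcal Y\to[0,\infty)$. A learner $A$ maps a sample and its own coins to a predictor $f:\mathcal X\to\mathbb R^d$. All maps are jointly measurable. Write
$$L(f)=\mathbb E\,\ell(f(X),Y),\qquad L^\star=\inf_fL(f),\qquad R_n(A)=\mathbb E\,L(A(Z_1,\dots,Z_n)).$$
We write $R_n(A,P)$ when the law varies.

**Objectives.** Given a function $V\ge1+\ell(0,\cdot)$ on $\mathcal Y$, let $\mathcal P_V$ contain all $P$ with $\mathbb EV(Y)<\infty$. By default $V=1+\ell(0,\cdot)$, which asks only that the zero predictor have finite risk. A learner $M$ is:

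- *consistent* if $R_n(M)\to L^\star$ for all $P\in\mathcal P_V$;
- *monotone* if $\infty>R_1(M)\ge R_2(M)\ge\cdots$ for all $P\in\mathcal P_V$;
- *monotone after a burn-in* if there is an $n_0$ such that $R_{n+1}(M)\le R_n(M)$ for all $n\ge n_0$ and $P\in\mathcal P_V$, infinite values being allowed.

**Power losses.** For $\ell(a,y)=|a-y|^p$ on $\mathbb R\times\mathbb R$, put
$$T_n=\max_{i\le n}|Y_i|^p,\qquad \Gamma_n=\frac{\mathbb ET_n}{n}.$$
Let $B_n$ be the second largest of $|Y_1|,\dots,|Y_n|$, counted with multiplicity, and let $B_1=0$. Both $B_n$ and $n\Gamma_n$ are nondecreasing.

**General losses.** The next three conditions are used only for Theorem 4 and its corollary.

**Definition 1 (Tame loss).** *The loss is tame if for all $b,\varepsilon>0$ there is a $C$ such that*
$$|\ell(a,y)-\ell(0,y)|\le\varepsilon V(y)+C\qquad\text{for all }\|a\|\le b\text{ and }y\in\mathcal Y.$$

The squared loss is tame: its differences grow like $|y|$, while $V$ grows like $y^2$.

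**Assumption 1 (Expensive predictions).** *There is a $K$ such that, for each integer $c\ge1$, some finitely supported law $q_c$ on $\mathbb R^d$ satisfies $c\le\mathbb E_{a\sim q_c}\ell(a,y)\le KcV(y)$ for all $y$.*

This lets the learner incur a large loss in a controlled way. For the squared loss, predict $\pm\sqrt c$ with equal probability.

**Assumption 2 (Convex regression loss).** *Each $\ell(\cdot,y)$ is convex, and every point of $\mathbb R^d$ is the unique minimizer of $\ell(\cdot,y)$ for some $y$.*

A consistent learner must then be willing to make any prediction.

## 3 Our results

We first describe the wrapper for power losses. We then state its guarantees and the results for other losses.

### 3.1 The TARE wrapper

Fix $p>1$ and $\gamma\in(0,1/4]$. The parameter $\gamma$ controls the fraction of the sample withheld from the base learner. Set
$$c_p=\frac{p\,2^p\ln2}{p-1},\qquad\lambda=\frac{2c_p}{\gamma^2},\qquad\Lambda=2^p+\lambda+1.$$

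**Phases.** Let $n_0=1$, $n_k=\lceil(1+\gamma)n_{k-1}\rceil$ and $r_k=n_k-n_{k-1}$. Then $n_k\le2n_{k-1}$ and $r_k\ge\gamma n_{k-1}\ge\gamma n_k/2$. Hence
$$\frac1{r_k}\le\frac2{\gamma^2}\Big(\frac1{n_{k-1}}-\frac1{n_k}\Big),\qquad\frac1{n_{k-1}}-\frac1{n_k}\ge\frac\gamma{n_k}.\tag{3.1}$$

**The padded loss.** For a threshold $b\ge0$ and $|a|\le b$, define
$$\bar\ell_b(a,y)=\begin{cases}|a-y|^p,&|y|\le b,\\ 2^p|y|^p,&|y|>b,\end{cases}\qquad\bar L_b(f)=\mathbb E\,\bar\ell_b(f(X),Y).$$

**The comparison.** Let $\psi(w,z)$ be the loss on $z$ of the mixture with weight $w\in[0,1]$ on the challenger. Given $\eta>0$ and examples $z_1,\dots,z_{r-1}$, the progressive mixture weight $\bar w$ is defined by
$$S_t(w)=\sum_{i\le t}\psi(w,z_i),\qquad w_t=\frac{e^{-\eta S_t(1)}}{e^{-\eta S_t(0)}+e^{-\eta S_t(1)}},\qquad\bar w=\frac1r\sum_{t=0}^{r-1}w_t.\tag{3.2}$$

**The noise.** Let $\delta_k=\gamma/(2\Lambda n_{k+1})$. We use an independent random variable $\xi_k$ such that
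$$\Big|\,\mathbb E|t+s^{1/p}\xi_k|^p-(|t|^p+s)\Big|\le\delta_k(|t|^p+s)\qquad(t\in\mathbb R,\ s\ge0).\tag{3.3}$$
For $p=2$ we take a fair sign, and the left side is zero. In general, let $\xi_k=\epsilon^{-1/p}$ with probability $\epsilon$ and $\xi_k=0$ otherwise. The expectation is then $(1-\epsilon)|t|^p+|\epsilon^{1/p}t+s^{1/p}|^p$. As $\epsilon\to0$, this tends to $1$ uniformly on $\{|t|^p+s=1\}$. By homogeneity, a small enough $\epsilon$ gives (3.3).

**Algorithm 1 (TARE).** *Input:* a learner $A$ and examples $Z_1,\dots,Z_n$.

1. Set $f_0=0$ and $b_0=0$.
2. For each $k\ge1$ with $n_k\le n$:
   - **Truncate.** Set $b_k=B_{n_{k-1}}$. Let $g_k$ be $A(Z_1,\dots,Z_{n_{k-1}})$ clipped to $[-b_k,b_k]$.
   - **Aggregate.** If $b_k=0$, set $f_k=0$. Otherwise apply (3.2) to $Z_{n_{k-1}+1},\dots,Z_{n_k-1}$ with
   $$\psi(w,(x,y))=\bar\ell_{b_k}\big((1-w)f_{k-1}(x)+wg_k(x),y\big),\qquad\eta=\frac{p-1}{p(2b_k)^p},$$
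   and set $f_k=(1-\bar w)f_{k-1}+\bar wg_k$.
3. **Reserve.** For the largest $k\ge0$ with $n_k\le n$, compute the surcharge
$$s_k=(\bar\ell_{b_k}-\ell)\big(f_k(X_{n_k}),Y_{n_k}\big)+\frac{\lambda T_{n_k}+|Y_1|^p}{n_k}.$$
4. Output $f_k+s_k^{1/p}\xi_k$.

The first term of $s_k$ pays for the padding. The term $\lambda T_{n_k}/n_k$ is the reserve, and the last term absorbs the error in (3.3).

### 3.2 Main guarantees

**Theorem 1 (Power losses).** *Let $A$ be any learner on any domain, and let $M$ be TARE run with $A$. For every $P$ with $\mathbb E|Y|^p<\infty$:*

1. ***Monotonicity.*** *$\infty>R_1(M)\ge R_2(M)\ge\cdots$.*
2. ***Overhead.*** *For each $n\ge3$ there is an $m\ge1$, independent of $P$ and $A$, with $(1-2\gamma)n-2\le m\le n$ and*
$$R_n(M)\le R_m(A)+C_p\gamma^{-2}\,\Gamma_n.$$
*Here $C_p$ depends only on $p$, and $\Gamma_n\to0$.*
3. ***Determinism.*** *If $p=2$ and $A$ is deterministic, a deterministic variant of $M$ satisfies both statements.*

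The overhead cannot be improved for any law of $|Y|$, even if that law is known.

**Theorem 2 (Optimality).** *Fix $p>1$, a law of $|Y|$ with finite $p$-th moment, and integers $n,\kappa\ge2$. There are a learner $A$ and two distributions with this law of $|Y|$ that have the following property. If the curve of a learner $M$ is nonincreasing under both, then under one of them and for some $t\in\{n,\kappa n\}$,*
$$R_t(M)\ge\frac{\Gamma_t}{4\kappa},\qquad\text{although }R_m(A)=0\text{ for all }t/\kappa<m\le t.$$

For the log loss, predictors are conditional densities $f(y\mid x)$ with respect to a $\sigma$-finite measure $\nu$. We assume that some set $G\subseteq\mathcal Y$ has $\nu(G)>0$ and $\nu(G^c)>0$. If $P$ has conditional density $f^\star$, the risk is the divergence $L(f)=\mathbb E\ln\big(f^\star(Y\mid X)/f(Y\mid X)\big)$.

**Theorem 3 (Log loss).** *Fix a positive conditional density $f_0$. Every learner $A$ can be converted into a learner $M$ whose curve is finite and nonincreasing whenever $L(f_0)<\infty$. With $n$ and $m$ as in Theorem 1,*
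$$R_n(M)\le R_m(A)+\frac{6}{\gamma^2n}.$$

**Theorem 4 (The boundary).**

1. ***Tame losses.*** *Suppose that the loss is tame and Assumption 1 holds. Every learner $A$ can be converted into a monotone learner $M$ with $\lim_nR_n(M)\le\inf_mR_m(A)$ for all $P\in\mathcal P_V$. If $\ell$ is continuous in $a$ and $\mathcal X$ is a Borel subset of $\mathbb R^D$, then $A$ can be chosen so that $M$ is consistent.*
2. ***Other losses.*** *Suppose that the loss is not tame and Assumption 2 holds. If $\mathcal X$ contains two measurable points, no consistent learner is monotone, even after a burn-in.*

*Under both assumptions, a consistent monotone learner on $\mathbb R^D$ therefore exists if and only if the loss is tame.*

**Corollary 5 (Examples).** *In the first two parts, $\mathcal X=\mathbb R^D$ and $V=1+\ell(0,\cdot)$.*

1. *Let $\ell(a,y)=\phi(a-y)$, where $\phi:\mathbb R\to[0,\infty)$ is convex and vanishes exactly at $0$. A consistent monotone learner exists only if $\phi(t+1)/\phi(t)\to1$ as $|t|\to\infty$. This condition is also sufficient when $\phi(s+t)\le K_0(1+\phi(s))(1+\phi(t))$ for some $K_0$.*
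2. *Consistent monotone learners exist for the hinge, logistic and exponential margin losses, and for the Poisson deviance with log link.*
3. *Consider least squares with covariates $U\in\mathbb R^D$, over all laws with $\mathbb E[Y^2+\|U\|^{2+\alpha}]<\infty$, where $\alpha\ge0$. A monotone learner that outputs affine predictors, and whose risk tends to the best affine risk, exists if and only if $\alpha>0$.*

Finally, the high-probability guarantee of Mhammedi (2021) does not extend to unknown tails. In his formulation the learner outputs a distribution $Q_n$ over predictions, with risk $L(Q_n)=\mathbb E_{a\sim Q_n}L(a)$.

**Proposition 6 (No high-probability version).** *Consider the squared loss on a one-point domain, and a learner that is consistent for all Bernoulli labels. For every $n_0$ there are $N>n\ge n_0$ and a law with three atoms under which $\Pr\big(L(Q_N)>L(Q_n)\big)\ge1/3$.*

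**Remark 1 (Interpreting the results).**

1. **Universal consistency.** On $\mathbb R^D$, the window-kernel regression estimate with bandwidth $h_n\to0$ and $nh_n^D\to\infty$ is deterministic. Its expected squared risk tends to $L^\star$ whenever $\mathbb EY^2<\infty$ (Györfi et al., 2002, Theorem 5.1). Theorem 1 turns it into a deterministic, universally consistent, monotone rule.
2. **Rates.** For $p=2$, we have $\Gamma_n=O(1/n)$ for bounded labels, $O(\log n/n)$ for sub-Gaussian labels, and $O(n^{2/q-1})$ under a $q$-th moment. The wrapper is not told which case holds.
3. **Losses.** Corollary 5 gives a positive answer for the absolute, quantile and Huber losses. It gives a negative answer for the LINEX loss $\phi(t)=e^{-t}+t-1$, and so for the Gamma deviance, which is this loss on a logarithmic scale.

## 4 Why TARE works

We compute how much the reserve releases during a phase and how much a comparison can cost. The first amount covers the second. We then remove the randomness and prove the lower bound.

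### 4.1 The largest label releases the second largest

**Lemma 7.** *Suppose $\mathbb E|Y|^p<\infty$. Then $\Gamma_n\to0$, and*
$$\Gamma_{n-1}-\Gamma_n=\frac{\mathbb EB_n^p}{n(n-1)}\quad(n\ge2),\qquad\mathbb E\big[|Y|^p\mathbf 1\{|Y|>B_n\}\big]\le2\Gamma_n\quad(n\ge1).$$

*Proof.* For every $t\ge0$ we have $T_n\le t+\sum_{i\le n}(|Y_i|^p-t)_+$. Hence
$$\Gamma_n\le t/n+\mathbb E(|Y|^p-t)_+.\tag{4.1}$$
Letting $n\to\infty$ and then $t\to\infty$ gives $\Gamma_n\to0$.

Delete one of $|Y_1|^p,\dots,|Y_n|^p$ and take the maximum of the rest. The sum over the $n$ possible deletions is $(n-1)T_n+B_n^p$. Thus $n\,\mathbb ET_{n-1}=(n-1)\mathbb ET_n+\mathbb EB_n^p$, and dividing by $n(n-1)$ gives the identity.

The last claim is immediate for $n=1$. For $n\ge2$, at most two of $n+1$ numbers can strictly exceed the second largest of the other $n$. Exchangeability of $Y,Y_1,\dots,Y_n$ therefore bounds the expectation by $2\,\mathbb ET_{n+1}/(n+1)=2\Gamma_{n+1}\le2\Gamma_n$. ∎

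Sum the identity over $n_{k-1}<n\le n_k$, where $B_n\ge b_k$. By (3.1),
$$\lambda(\Gamma_{n_{k-1}}-\Gamma_{n_k})\ge\lambda\,\mathbb Eb_k^p\Big(\frac1{n_{k-1}}-\frac1{n_k}\Big)\ge\frac{c_p\,\mathbb Eb_k^p}{r_k}.\tag{4.2}$$

### 4.2 Padding bounds the cost of a comparison

If $|a|\le b<|y|$, then $|a-y|\le2|y|$. If $|y|\le b$, clipping a prediction to $[-b,b]$ cannot move it away from $y$. Writing $[a]_b$ for the clipped value, we obtain
$$\ell(a,y)\le\bar\ell_{b'}(a,y)\le\bar\ell_b(a,y)\qquad(|a|\le b\le b'),\tag{4.3}$$
$$\bar\ell_b([a]_b,y)\le\ell(a,y)+2^p|y|^p\mathbf 1\{|y|>b\}\qquad(a\in\mathbb R).\tag{4.4}$$
In particular $s_k\ge0$, and raising the threshold never raises the padded risk. We next recall the standard bound for progressive mixtures.

**Lemma 8.** *Let $\psi$ take values in $(-\infty,\infty]$, with $\psi(0,z)<\infty$. Suppose that $\psi(w,Z)$ has an integrable lower bound independent of $w$, and that $w\mapsto e^{-\eta\psi(w,z)}$ is concave. Put $\Psi(w)=\mathbb E\psi(w,Z)$. On $r-1$ independent examples, rule (3.2) satisfies*
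$$\mathbb E\Psi(\bar w)\le\min\{\Psi(0),\Psi(1)\}+\frac{\ln2}{\eta r}.$$

*Proof.* Add an independent example $z_r$, and let $W_t=\frac12(e^{-\eta S_t(0)}+e^{-\eta S_t(1)})$. Concavity gives $e^{-\eta\psi(w_{t-1},z_t)}\ge W_t/W_{t-1}$. Therefore
$$\sum_{t=1}^r\psi(w_{t-1},z_t)\le-\frac{\ln W_r}\eta\le\min\{S_r(0),S_r(1)\}+\frac{\ln2}\eta.$$
Take expectations, using that $w_{t-1}$ is independent of $z_t$, and divide by $r$. The function $\psi(\cdot,z)$ is convex, so Jensen's inequality completes the proof. ∎

The lemma applies in phase $k$. The function $h(t)=e^{-\eta|t|^p}$ is continuously differentiable, and
$$h''(t)=\eta p|t|^{p-2}\big(\eta p|t|^p-(p-1)\big)h(t)\le0\qquad(0<|t|\le2b_k).$$
This gives the required concavity when $|y|\le b_k$. When $|y|>b_k$, the padded loss does not depend on $w$.

Condition on $Z_1,\dots,Z_{n_{k-1}}$ and the coins of $A$, which determine $f_{k-1}$, $g_k$ and $b_k$. The error term in Lemma 8 is $c_pb_k^p/r_k$. The same bound holds trivially if $b_k=0$. Taking expectations and using (4.2),
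$$\mathbb E\bar L_{b_k}(f_k)+\lambda\Gamma_{n_k}\le\min\big\{\mathbb E\bar L_{b_k}(f_{k-1}),\ \mathbb E\bar L_{b_k}(g_k)\big\}+\lambda\Gamma_{n_{k-1}}.\tag{4.5}$$

### 4.3 The surcharge turns padded risk into true risk

*Proof of Theorem 1, parts 1 and 2.* The pair $(f_k,b_k)$ is independent of $Z_{n_k}$. Consequently,
$$\Phi_k:=\mathbb E[L(f_k)+s_k]=\mathbb E\bar L_{b_k}(f_k)+\lambda\Gamma_{n_k}+\frac{\Gamma_1}{n_k},\qquad\Phi_0=\Lambda\Gamma_1<\infty.$$
Since $|f_{k-1}|\le b_{k-1}\le b_k$, inequality (4.3) gives $\bar L_{b_k}(f_{k-1})\le\bar L_{b_{k-1}}(f_{k-1})$. By (4.5) and (3.1),
$$\Phi_{k-1}-\Phi_k\ge\Gamma_1\Big(\frac1{n_{k-1}}-\frac1{n_k}\Big)\ge\frac{\gamma\Gamma_1}{n_k}.$$
Let $\rho_k$ be the common value of $R_n(M)$ for $n_k\le n<n_{k+1}$. By (3.3),
$$|\rho_k-\Phi_k|\le\delta_k\Phi_k\le\delta_k\Phi_0=\frac{\gamma\Gamma_1}{2n_{k+1}}.$$
The errors at $k-1$ and $k$ add up to at most $\gamma\Gamma_1/n_k$. Hence $\rho_k\le\rho_{k-1}$, which proves part 1.

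For part 2, let $n\ge2$. Since $n_1=2$, we have $n_k\le n<n_{k+1}$ for some $k\ge1$. Put $m=n_{k-1}$. By (4.4) and Lemma 7,
$$\mathbb E\bar L_{b_k}(g_k)\le R_m(A)+2^{p+1}\Gamma_m.$$
Insert this in (4.5) and use $\Gamma_1/n_k\le\Gamma_m$ to get
$$\rho_k\le R_m(A)+(2^{p+1}+\lambda+2)\Gamma_m.$$
Since $n<4m$, we have $\Gamma_m\le4\Gamma_n$. Finally, $n<(1+\gamma)n_k<(1+\gamma)^2m+1+\gamma$, so
$$m\ge(1-2\gamma)n-1.\tag{4.6}$$
This proves part 2. ∎

### 4.4 The order of the sample replaces the coin

*Proof of Theorem 1, part 3.* We first centre the labels. For $n\ge2$, run TARE on the examples $(X_i,Y_i-Y_1)$, $2\le i\le n$, and add $Y_1$ to its output. Inside this run, call $A$ on the original labels and subtract $Y_1$ from its predictions.

Conditionally on $Y_1$, Section 4.3 applies. The curve is therefore nonincreasing from $n=2$, where its value is $\Lambda\,\mathbb E(Y-Y_1)^2=2\Lambda\operatorname{Var}(Y)$. At $n=1$ predict $\sqrt{2\Lambda}\,Y_1$, whose risk is finite and at least $2\Lambda\operatorname{Var}(Y)$. For $n\ge3$,
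$$\frac1{n-1}\,\mathbb E\max_{2\le i\le n}(Y_i-Y_1)^2\le\frac{4n}{n-1}\Gamma_n\le6\Gamma_n.$$
Together with (4.6) at sample size $n-1$, this gives part 2.

On a sample $S$ of size $n\ge2$, the centred rule outputs $h_S+\sqrt{s_S}\,\xi$. Here $h_S$ and $s_S$ are deterministic functions of $S$, and $\xi$ is a fair sign. Let $S^1,\dots,S^n$ be the cyclic shifts of $S$, and define the shift-invariant functions
$$\mu_S=\frac1n\sum_ih_{S^i},\qquad\tau_S=\Big(\frac1n\sum_i\big[(h_{S^i}-\mu_S)^2+s_{S^i}\big]\Big)^{1/2}.$$
Let $\bar Y$ be the mean label and $\hat\sigma^2=\frac1n\sum_i(Y_i-\bar Y)^2$. Set $\zeta_S=(Y_1-\bar Y)/\hat\sigma$, with $\zeta_S=0$ if $\hat\sigma=0$. The deterministic rule outputs $\mu_S+\zeta_S\tau_S$.

If $\hat\sigma>0$, then $\zeta$ has mean zero and mean square one over the $n$ shifts. If $\hat\sigma=0$, all centred labels vanish, so every shift has $h=Y_1$ and $s=0$, and $\tau_S=0$. In either case, the squared error of both rules at $(x,y)$, averaged over the shifts and $\xi$, equals $(\mu_S(x)-y)^2+\tau_S(x)^2$. The law of $S$ is shift-invariant, so the two learning curves coincide. ∎

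### 4.5 No wrapper pays less

*Proof of Theorem 2.* Put $N=\kappa n$. Let $X$ be uniform on $(0,1)$, and let $H$ be a nonincreasing function such that $H(X)$ has the prescribed law of $|Y|$. Define $f_\pm(x)=\pm H(x)$ for $x\le1/N$ and $f_\pm(x)=H(x)$ otherwise. Under $P_\pm$, let $Y=f_\pm(X)$. The learner $A$ outputs $f_+$ on samples of size at most $n$, and $f_-$ on larger samples.

With probability $(1-1/N)^N\ge1/4$, none of $N$ inputs lies in $(0,1/N]$. On this event the two distributions produce the same sample. Since $|a-u|^p+|a+u|^p\ge2u^p$ for $u\ge0$,
$$R_N(M,P_+)+R_N(M,P_-)\ge\frac12\int_0^{1/N}H(x)^p\,dx\ge\frac{\Gamma_N}2.$$
The last step is (4.1) with $t=H(1/N)^p$.

If $R_N(M,P_-)\ge\Gamma_N/4$, the claim holds for $P_-$ at size $N$. Otherwise monotonicity gives
$$R_n(M,P_+)\ge R_N(M,P_+)\ge\frac{\Gamma_N}4\ge\frac{\Gamma_n}{4\kappa},$$
and the claim holds for $P_+$ at size $n$. ∎

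## 5 Discussion

An unbounded loss is compatible with monotone learning. For power losses with $p>1$, the price is of order $\Gamma_n$, and TARE attains it without knowing the scale or the tails. For convex regression losses, monotonicity fails when a bounded change of prediction can alter the loss of extreme labels by a constant factor.

Like the wrapper of Bousquet et al. (2022), ours degrades its output on purpose. Theorem 2 shows that the resulting overhead is unavoidable for a general wrapper. It does not rule out a smaller overhead for a particular base learner.

**Future work.** Theorem 4 gives no rate, and the exact price for the absolute and quantile losses remains open. The characterization also leaves open tame losses that violate Assumption 1, and non-tame losses that violate Assumption 2.

## Appendix A. The log loss

> **Role.** This appendix proves Theorem 3. **Proof idea.** Mixtures of densities need no truncation, so the reserve can be deterministic. A random exponential tilt replaces additive noise.

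Use the phases of Section 3.1 with $\lambda=2\ln2/\gamma^2$, starting from $f_0$. In phase $k$, let $g_k=A(Z_1,\dots,Z_{n_{k-1}})$. Apply (3.2) to $Z_{n_{k-1}+1},\dots,Z_{n_k-1}$ with
$$\eta=1,\qquad\psi(w,\cdot)=\ln\frac{f^\star}{(1-w)f_{k-1}+wg_k},$$
and set $f_k=(1-\bar w)f_{k-1}+\bar wg_k$. The unknown $f^\star$ cancels in the weights. Since $w_0=1/2$, we have $\bar w<1$, so $f_k$ is positive.

The function $e^{-\psi}$ is linear in $w$. Also $\psi\ge-(f_{k-1}+g_k)/f^\star$, and this lower bound has expectation at least $-2$. Lemma 8 and (3.1) give
$$\Phi_k:=\mathbb EL(f_k)+\frac\lambda{n_k}\le\min\{\mathbb EL(f_{k-1}),R_{n_{k-1}}(A)\}+\frac\lambda{n_{k-1}}.$$
Thus $\Phi_k\le\Phi_{k-1}$ and $\Phi_0=L(f_0)+\lambda<\infty$. For $n_k\le n<n_{k+1}$ and $m=n_{k-1}$, we have $n<4m$. Hence $\Phi_k\le R_m(A)+6/(\gamma^2n)$.

It remains to output a random density with expected risk $\Phi_k$. For each $x$, let $u=\int_Gf_k(y\mid x)\,d\nu(y)\in(0,1)$. For $t\ge0$, define
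$$f^\pm(y\mid x)=\frac{f_k(y\mid x)\,e^{\pm t\mathbf 1_G(y)}}{1-u+ue^{\pm t}}.$$
Averaged over a fair sign, the log loss at any $y$ is
$$-\ln f_k(y\mid x)+\tfrac12\ln\big(1+2u(1-u)(\cosh t-1)\big).$$
The second term increases continuously from $0$ to $\infty$ with $t$. Choose $t=t(x)$ so that it equals $\lambda/n_k$. ∎

## Appendix B. The boundary for general losses

### B.1 Tame losses admit a wrapper

> **Role.** This subsection proves Theorem 4, part 1. **Proof idea.** Tameness makes the cost of a comparison an arbitrarily small multiple of $\mathbb EV(Y)$. One example is enough to build a baseline that is worse than the incumbent by a fixed multiple of that quantity.

Put $v=\mathbb EV(Y)\ge1$. Fix a sequence $j(1),j(2),\dots$ that takes every positive integer value infinitely often. Set $Z_1$ aside, and let $f_0=0$.

**Step 1: the incumbents.** In phase $k\ge1$, train $A$ on $j(k)$ fresh examples. Obtain $g_k$ by replacing every prediction of norm greater than $k$ by $0$. Let $C_k\ge1$ be a tameness constant for $b=k$ and $\varepsilon=4^{-k-1}$. Both $g_k$ and $f_{k-1}$ have norm at most $k$. So the difference $\Delta(Z)=\ell(g_k(X),Y)-\ell(f_{k-1}(X),Y)$ satisfies
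$$|\Delta(Z)|\le\tfrac12\,4^{-k}V(Y)+2C_k.$$
Clip $\Delta$ to $[-2C_k,2C_k]$, and let $\hat\Delta$ be the average of the clipped values on $\lceil4^{k+1}C_k\rceil^2$ further fresh examples. Set $f_k=g_k$ if $\hat\Delta<0$, and $f_k=f_{k-1}$ otherwise.

Condition on $f_{k-1}$ and $g_k$. The bias of $\hat\Delta$ is at most $4^{-k}v/2$, and its standard deviation is at most $4^{-k}/2$. If the worse predictor is selected, then $|\mathbb E\Delta|\le|\hat\Delta-\mathbb E\Delta|$. With $F_k=\mathbb EL(f_k)$, it follows that
$$F_k\le\min\{F_{k-1},\mathbb EL(g_k)\}+4^{-k}v.\tag{B.1}$$
Since $F_0\le v$, every $F_k$ is at most $4v/3$.

**Step 2: the baseline.** Let $c=\lceil2V(Y_1)\rceil\le3V(Y_1)$. The baseline is a constant prediction drawn from $q_c$. By Assumption 1 and the independence of $Y_1$ and $Y$, its expected risk $W$ satisfies
$$2v\le W\le3Kv^2<\infty.$$

**Step 3: monotonicity.** If the sample allows exactly $k\ge0$ complete phases, output the baseline with probability $2^{-k}$, and $f_k$ otherwise. The expected risk is $\rho_k=2^{-k}W+(1-2^{-k})F_k$. For $k\ge1$,
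$$\rho_{k-1}-\rho_k=2^{-k}(W-F_{k-1})-(1-2^{-k})(F_k-F_{k-1})\ge\big(\tfrac23\,2^{-k}-4^{-k}\big)v>0.$$

**Step 4: the limit.** Fix $m$, and let $h$ be the output of $A$ on $m$ examples. Whenever $j(k)=m$,
$$\mathbb EL(g_k)\le R_m(A)+\mathbb E\big[\ell(0,Y)\mathbf 1\{\|h(X)\|>k\}\big].\tag{B.2}$$
The last term tends to zero by dominated convergence. By (B.1), $\lim_k\rho_k\le R_m(A)$.

**Step 5: consistency.** Let $A$ ignore the values of its examples and, as $m$ grows, enumerate a countable family of predictors. The family consists of all functions that take a rational constant value on each of finitely many disjoint dyadic cubes and vanish elsewhere.

The truncation used in (B.2) shows that bounded predictors have risks arbitrarily close to $L^\star$. Every bounded measurable predictor is the almost sure limit of a uniformly bounded sequence from the family. Along that sequence, tameness bounds the loss by $2V+C$. Continuity and dominated convergence give $\inf_mR_m(A)=L^\star$. ∎

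### B.2 Other convex regression losses do not

**Lemma 9 (Uniform boundedness).** *Let $M$ be consistent on $\mathcal P_V$ and monotone after a burn-in. For each $v_0$ there are $n_1$ and $C$ such that $R_n(M,P)\le C$ for all $n\ge n_1$ and all $P$ with $\mathbb E_PV(Y)\le v_0$.*

> **Role.** This is the only place where the negative parts of Theorem 4 and Corollary 5 use monotonicity. **Proof idea.** If the bound failed, one mixture of increasingly bad distributions would have a diverging curve.

*Proof.* By monotonicity, it suffices to find one $n_1\ge n_0$ at which the supremum over these $P$ is finite. Suppose there is none. For $n\ge n_0$, put $\omega_n=2^{n_0-1-n}$, and choose $P_n$ with
$$\mathbb E_{P_n}V(Y)\le v_0,\qquad R_n(M,P_n)\ge n\,\omega_n^{-(n+1)}.$$
The law $P=\sum_n\omega_nP_n$ belongs to $\mathcal P_V$ and dominates $\omega_nP_n$. The expected risk is the integral of a nonnegative function of $n+1$ examples. Hence $R_n(M,P)\ge\omega_n^{n+1}R_n(M,P_n)\ge n$. This contradicts consistency, because $L^\star\le v_0$ under $P$. ∎

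*Proof of Theorem 4, part 2.* Suppose that $M$ is consistent and monotone after a burn-in.

**Step 1: steep labels.** Since the loss is not tame, there are $b,\varepsilon>0$, predictions $a_j$ with $\|a_j\|\le b$, and labels $y_j$ such that
$$|\ell(a_j,y_j)-\ell(0,y_j)|>\varepsilon V(y_j)+j\qquad(j\ge1).$$
Let $u_j$ be a subgradient of $\ell(\cdot,y_j)$ at whichever of $a_j$ and $0$ has the larger loss. Convexity and nonnegativity give
$$b\|u_j\|\ge\varepsilon V(y_j)+j,\qquad\ell(a,y_j)\ge\langle u_j,a\rangle-b\|u_j\|\quad\text{for all }a.$$
Put $\theta_j=1/\|u_j\|$. Then $\theta_j\to0$ and $\theta_jV(y_j)\le b/\varepsilon$. After passing to a subsequence, $\theta_j<1$ and $\theta_ju_j\to e$ for a unit vector $e$.

**Step 2: forcing a distant prediction.** Fix two points $x_0\ne x_1$ and any label $y_0$. Take $n_1$ and $C$ from Lemma 9 with $v_0=V(y_0)+1+b/\varepsilon$. Let $t=2C+b+2$, and choose a label $y^\star$ whose loss is uniquely minimized at $te$. Define
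$$P=(1-\pi)\,\delta_{(x_0,y_0)}+\pi\,\delta_{(x_1,y^\star)},\qquad\pi=1/V(y^\star).$$
By convexity and uniqueness, $\ell(a,y^\star)-\ell(te,y^\star)$ is bounded away from zero on $\|a-te\|\ge1$. Consistency therefore gives an $n\ge n_1$ at which, under $P$, the prediction at $x_1$ is within distance $1$ of $te$ with probability at least $1/2$.

**Step 3: contamination.** The law $P_j=(1-\theta_j)P+\theta_j\delta_{(x_1,y_j)}$ satisfies $\mathbb E_{P_j}V(Y)\le v_0$. Count only the outcomes in which the whole sample comes from $P$ and the test example is $(x_1,y_j)$. For large $j$,
$$C\ge R_n(M,P_j)\ge\tfrac12(1-\theta_j)^n\big(t\langle\theta_ju_j,e\rangle-1-b\big).$$
The right side tends to $C+\frac12$, a contradiction. ∎

## Appendix C. The examples

> **Role.** This appendix proves Corollary 5. **Proof idea.** We check the conditions of Theorem 4. For affine least squares, we apply Lemma 9 to a rare point of high leverage.

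**Part 1.** Assumption 2 holds, and $\phi(t)\to\infty$ as $|t|\to\infty$. Tameness, applied with $a=1$, implies $\phi(t+1)/\phi(t)\to1$.

Conversely, this limit gives $\phi(t\pm b)/\phi(t)\to1$ for every integer $b\ge1$. For $|a|\le b<|t|$, the value $\phi(t+a)$ lies between $\phi(t-b)$ and $\phi(t+b)$. Since $\phi$ is bounded on compact sets, the loss is tame.

For Assumption 1, choose $a_-<0<a_+$ with $\phi(a_\pm)=2c$, and let $q_c$ be uniform on these two points. If $y\ge0$, then $\phi(a_--y)\ge2c$. If $y\le0$, then $\phi(a_+-y)\ge2c$. The mean loss is thus at least $c$. Under the stated inequality it is at most $K_0(1+2c)V(y)\le3K_0cV(y)$. Theorem 4 gives both claims.

**Part 2.** The margin losses have the form $\varphi(ya)$, with $y\in\{-1,1\}$ and $\varphi$ continuous and unbounded. They are tame because there are only two labels. Predicting $\pm a$ with equal probability costs $(\varphi(a)+\varphi(-a))/2$ for either label. By continuity, we can make this cost equal to $\max\{c,\varphi(0)\}$, which lies in $[c,cV]$.

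The Poisson deviance is $\ell(a,y)=e^a-ay-y+y\ln y$ for $y\ge0$. Its differences $e^a-1-ay$ grow linearly in $y$, while $V(y)\sim y\ln y$, so it is tame. Predicting $\pm a$ with $\cosh a=1+c$ costs $\ell(0,y)+c\in[c,cV(y)]$.

**Part 3.** View the problem on a one-point domain. The label is $(u,y)$, the prediction is $(w,w_0)$, the loss is $(\langle w,u\rangle+w_0-y)^2$, and $V=1+y^2+\|u\|^{2+\alpha}$. Assumption 1 holds with $w=0$ and $w_0=\pm\sqrt c$.

On bounded sets of predictions, and for every $\varepsilon>0$, loss differences are at most $\varepsilon y^2+C'(1+\|u\|^2)$ for some $C'$. The loss is therefore tame when $\alpha>0$, and Theorem 4 applies.

Now let $\alpha=0$, and suppose that a consistent monotone learner exists. Take $n_1$ and $C$ from Lemma 9 with $v_0=4$. Choose $t\ge1$ with $t^2>8C$. Let $P$ be uniform on $(0,0)$ and $(e_1/t,1)$, where $e_1$ is the first basis vector. Then $\mathbb E_PV\le2$ and the best affine risk is zero.

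For some $n\ge n_1$, both residuals are at most $1/4$ in absolute value with probability at least $1/2$. On this event, $|w_0|\le1/4$ and $\langle w,e_1\rangle\ge t/2$. The law $P_j=(1-j^{-2})P+j^{-2}\delta_{(je_1,0)}$ has $\mathbb E_{P_j}V\le4$, and
$$R_n(M,P_j)\ge\tfrac12(1-j^{-2})^n\,j^{-2}\Big(\frac{jt}2-\frac14\Big)^2\longrightarrow\frac{t^2}8>C.$$
This contradicts Lemma 9. ∎

**Remark 2 (Monotonicity is the obstruction).** Consistency alone is attainable for affine least squares under second moments, and for the LINEX loss on a finite domain. In both cases the minimum-norm empirical risk minimizer converges in probability to a risk minimizer. Compute it on $\lfloor\sqrt n\rfloor$ disjoint blocks of size $\lfloor\sqrt n\rfloor$, take the coordinatewise median, and clip to $[-\ln n,\ln n]$. By Hoeffding's inequality, the result leaves any fixed neighbourhood of that minimizer with probability $e^{-\Omega(\sqrt n)}$. Its risk is always at most polynomial in $n$, and the risk function is continuous. Its expected risk therefore converges to the optimum.

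## Appendix D. No high-probability version

> **Role.** This appendix proves Proposition 6. **Proof idea.** A consistent learner must move its mean prediction. An unseen label can penalize a move in either direction.

By consistency under Bernoulli$(1/2)$, there is an $n\ge n_0$ such that, for every $t\ge n$ and every binary sample, $Q_t$ has a finite second moment almost surely. Let $\mu_t$ be the mean of $Q_t$.

For each of the $2^n$ binary samples, the law of $\mu_n$ has at most countably many atoms. Choose $\pi\in(0,1)$ different from all of them. Under Bernoulli$(\pi)$, we have $\mu_n\ne\pi$ almost surely, while consistency gives $\mu_N\to\pi$ in probability. So there are $N>n$ and a sign $\sigma$ such that the event $\{\sigma(\mu_N-\mu_n)>0\}$ has probability at least $2/5$.

Mix this Bernoulli law with an atom of mass $1/j$ at $-\sigma j^2$. The new mean is $m_j=(1-1/j)\pi-\sigma j$. Under the new law,
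$$L(Q_N)-L(Q_n)=\mathbb E_{Q_N}a^2-\mathbb E_{Q_n}a^2-2m_j(\mu_N-\mu_n).$$
For almost every fixed binary sample and choice of coins in the event above, this difference tends to $+\infty$ as $j\to\infty$. The first $N$ labels avoid the new atom with probability $(1-1/j)^N\to1$, and conditionally on this they are independent Bernoulli$(\pi)$. Hence the difference is positive with probability at least $1/3$ for all large $j$. ∎
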